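\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\LSS}{\mathrm{LSS}}

\title{Number and inequality of egalitarian solutions\\ for convex games with discrete side payment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With real payoffs, a convex game has exactly one egalitarian solution in the sense of Dutta and Ray, and this solution Lorenz-dominates the rest of the core. Otsuka observed that both properties fail when payoffs are integers. In this paper, we determine how large the failures can be. We first show that the maximum number of egalitarian solutions of an $n$-player game with integer payoffs is $(n!)^{2+o(1)}$. The upper bound holds for all games. The lower bound holds for convex games, even if solutions that are permutations of one another are identified. We then construct convex games in which the most equal core element has Gini index tending to $0$, while an egalitarian solution has Gini index tending to $1$. The rate is optimal, including its constant: for fixed $c>0$, among nonnegative convex games of total worth at least $n^2$ in which the first index is at most $c/\sqrt n$, the supremum of the second is $1-(4/c+o(1))/\sqrt n$.
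\end{abstract}

\section{Introduction}

Dutta--Ray (1989) \cite{DR89} defined the egalitarian solution of a cooperative game by a recursion on coalitions. Every coalition divides its worth as equally as it can, provided that no subcoalition would gain by leaving and applying the same rule. They proved that a game has at most one egalitarian solution. They also proved that in a convex game the solution exists, belongs to the core, and Lorenz-dominates all other core elements.

The concept is known to be sensitive to the meaning of a gain. Dutta--Ray \cite{DR91} studied a variant in which every member of a leaving coalition must gain strictly, and this variant can have several solutions. Llerena--Rafels--Vilella \cite{LRV} computed these solutions from a finite family of convex games and related them to Selten's equal division core.

In this paper we keep the original notion of a gain and let the payoffs be integers. This model is due to Otsuka \cite{Otsuka}. The core of a convex game is then an M-convex set, and the work of Frank--Murota \cite{FM1,FM2} gives a complete description of its most equal elements, which form the Lorenz stable set. There are at most $2^n$ of them for $n$ players, and they are permutations of one another. Much less is known outside the core. Otsuka gave a three-player convex game with three egalitarian solutions, two of which lie outside the core and fail to Lorenz-dominate it. In that game the solutions give only two distributions of payoffs, and each partial sum in the Lorenz comparison with the core is exceeded by at most one unit. One might therefore hope that the theorems of Dutta--Ray hold approximately. We know of no earlier quantitative result on this question.

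We obtain the following answers.
\begin{enumerate}
\item A game with $n\ge2$ players has at most $n!\,(n-1)^{n-1}$ egalitarian solutions, however large its worths are (Theorem \ref{thm:upper}). For large $n$, some convex games have at least $(\alpha n^2/\ln^3 n)^n$ solutions, where $\alpha>0$ is an absolute constant, and the sorted solutions can be made arbitrarily far apart (Theorem \ref{thm:lower}). Both bounds are $(n!)^{2+o(1)}$.
\item In a convex game, an egalitarian solution $x$ and a Lorenz stable element $x^*$ satisfy
\[
x_j\le x^*_j+\frac14\sum_{i}\max\{x^*_i-x^*_j,0\}+n
\]
for every player $j$. The constant $1/4$ is best possible (Theorem \ref{thm:quarter} and Remark \ref{rem:quarter}).
\item For $4\le s\le n$, there is a nonnegative convex game in which an egalitarian solution gives everything to $s$ players, although the Lorenz stable elements have Gini index below $4/(s+1)$ (Theorem \ref{thm:example}). For $s$ of order $\sqrt n$, this is asymptotically the worst case among nonnegative convex games of total worth at least $n^2$ (Theorem \ref{thm:gini}).
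\end{enumerate}

Both constructions start from the effect seen in Otsuka's example: one extra unit paid to one player is enough to break a blocking coalition. We show that such extra units accumulate along the recursion, and that their number determines the payoffs of poorer players on an arbitrarily large scale. Roughly speaking, one factor $n!$ in the count comes from the ranking of the players and the other from these premiums.

Section \ref{sec:prelim} recalls the model and the known facts, and Section \ref{sec:block} proves three lemmas on blocking. Section \ref{sec:number} counts the egalitarian solutions, and Section \ref{sec:gini} compares them with the Lorenz stable set.

\section{Games with discrete side payment}\label{sec:prelim}

\subsection{Definition and Notation}

A \emph{discrete game} $(N,v)$ consists of a set $N$ of $n$ players and a function $v\colon 2^N\to\Z$ with $v(\emptyset)=0$. It is \emph{convex} if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T\subseteq N$, and \emph{nonnegative} if $v\ge0$. Coalitions are nonempty subsets of $N$, and all payoff vectors are integral.

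We write $x_T$ for the restriction of $x$ to $T$, $x(T)=\sum_{i\in T}x_i$, $\chi_i$ for the $i$-th unit vector, and $t^+=\max\{t,0\}$. The relation $y>x$ means $y\ge x$ and $y\ne x$. Let $x\dn_1\ge x\dn_2\ge\cdots$ be the components of $x$ in decreasing order. Vectors $x$ and $y$ are \emph{value-equivalent} if $x\dn=y\dn$. For vectors with the same length and the same sum, we write $x\prec y$ if $\sum_{s\le k}x\dn_s\le\sum_{s\le k}y\dn_s$ for all $k$. If in addition $x\dn\neq y\dn$, then $x$ \emph{Lorenz-dominates} $y$.

\begin{definition}[\cite{DR89,Otsuka}]
The sets $L(S)$ and $E(S)$ are defined by induction on the size of the coalition $S$. A vector $y\in E(T)$ \emph{blocks} $x$ if $y>x_T$; in this case we also say that $T$ blocks $x$. The \emph{Lorenz core} is
\[
L(S)=\{x\in\Z^S\mid x(S)=v(S)\text{ and no coalition }T\subsetneq S\text{ blocks }x\},
\]
and $E(S)$ is the set of elements of $L(S)$ that no element of $L(S)$ Lorenz-dominates. The elements of $E(N)$ are the \emph{egalitarian solutions}.
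\end{definition}

We call $u\in\Z^S$ \emph{unblocked} if no coalition $T\subseteq S$, including $S$ itself, blocks $u$. Here $u(S)=v(S)$ is not required. Restrictions of an unblocked vector are unblocked, and an unblocked vector satisfies $u_i\ge v(\{i\})$. We often use the fact that
\begin{equation}\label{eq:easy}
x(T)\ge v(T)\ \Longrightarrow\ T\text{ does not block }x .
\end{equation}
In particular, every element of $L(S)$ is unblocked.

\subsection{Lorenz stable set}

The \emph{core} consists of the vectors $x\in\Z^N$ with $x(N)=v(N)$ and $x(T)\ge v(T)$ for all $T$. The \emph{Lorenz stable set} $\LSS(N,v)$ consists of the core elements that no core element Lorenz-dominates \cite{AI,HPT}.

\begin{theorem}[Frank--Murota \cite{FM1,FM2}, Otsuka \cite{Otsuka}]\label{thm:known}
For a discrete convex game, $\LSS(N,v)$ is nonempty and its elements are value-equivalent. A core element $x$ belongs to $\LSS(N,v)$ if and only if there are no $i,j$ such that $x_i\ge x_j+2$ and $x-\chi_i+\chi_j$ is in the core.
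\end{theorem}

By \eqref{eq:easy} the core is contained in $L(N)$, so an egalitarian solution that lies in the core is Lorenz stable. Otsuka asked whether the core of a discrete convex game always contains an egalitarian solution. Our results do not depend on the answer.

\section{Properties of blocking}\label{sec:block}

Convexity is not assumed in this section. The first lemma is an integer form of the transfer argument behind the uniqueness theorem of Dutta--Ray \cite{DR89}.

\begin{lemma}\label{lem:descent}
Let $y\in E(T)$ and $y_i\ge\min_j y_j+2$. Then there exist $T'\subsetneq T$ with $i\in T'$ and $y'\in E(T')$ such that $y'>(y-\chi_i)_{T'}$.
\end{lemma}

\begin{proof}
Let $y_j$ be a smallest component. The vector $y-\chi_i+\chi_j$ Lorenz-dominates $y$, so it is blocked by some $y'\in E(T')$ with $T'\subsetneq T$. Hence $y'>(y-\chi_i)_{T'}$. If $i\notin T'$, then $y'$ blocks $y$, which is impossible.
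\end{proof}

Each application of this lemma loses at most one unit of payoff and at least one player. This leads to the following comparison.

\begin{lemma}\label{lem:compare}
Let $u\in\Z^T$ be unblocked, let $y\in E(T)$, and let $t$ be an integer such that $u_j\le\max\{y_j,t\}$ for all $j\in T$. Then $y_i\le t+(|T|-2)^+$ for every $i\in T$ with $u_i\le t$.
\end{lemma}

\begin{proof}
We use induction on $|T|$, and may assume $y_i>t\ge u_i$. If all components of $y$ were at least $t$, then $y$ would block $u$. Hence $\min_jy_j\le t-1\le y_i-2$, and Lemma \ref{lem:descent} gives $T'$ and $y'$. If $T'=\{i\}$, then $y'_i\ge y_i>u_i$ and $y'$ blocks $u$. Thus $2\le|T'|<|T|$.

Since $y'_j\ge y_j$ for $j\in T'\setminus\{i\}$ and $u_i\le t$, the hypothesis of the lemma holds for $u_{T'}$ and $y'$. By induction, $y_i\le y'_i+1\le t+|T'|-1\le t+|T|-2$.
\end{proof}

The last lemma says that unblocked vectors satisfy the inequalities of the equal division core (cf.\ \cite{DR91,LRV}).

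\begin{lemma}\label{lem:average}
If $u\in\Z^T$ is unblocked, then $v(R)\le|R|\max_ju_j$ for all $R\subseteq T$.
\end{lemma}

\begin{proof}
Let $b=\max_ju_j$, and suppose that $R\subseteq T$ is a minimal set with $v(R)>b|R|$. Take $y\in\Z^R$ with $y(R)=v(R)$ whose components differ by at most one. All of them are at least $b$, so $y\in L(R)$ by \eqref{eq:easy} and the minimality of $R$. No integral vector Lorenz-dominates $y$. Hence $y\in E(R)$, and $y$ blocks $u$, a contradiction.
\end{proof}

\section{Number of egalitarian solutions}\label{sec:number}

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:upper}
A discrete game with $n\ge2$ players has at most $n!\,(n-1)^{n-1}$ egalitarian solutions.
\end{theorem}

\begin{proof}
Fix one of the $n!$ numberings of the players, and consider the solutions with $x_1\ge\dots\ge x_n$. Suppose that two of them, $x$ and $y$, agree in the first $k-1$ components. Lemma \ref{lem:compare} with $T=N$, $u=x$ and $t=x_k$ gives $y_k\le x_k+n-2$. By symmetry, $|x_k-y_k|\le n-2$. Thus the first $k-1$ components leave at most $n-1$ values for the $k$-th. The last component is determined by the sum.
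\end{proof}

The next theorem shows that this bound is nearly attained by convex games.

\begin{theorem}\label{thm:lower}
There is a constant $\alpha>0$ with the following property. For every sufficiently large $n$ and every $\gamma\ge1$, some nonnegative discrete convex game with $n$ players has a set of at least
\[
\left(\frac{\alpha n^2}{\ln^3n}\right)^{n}
\]
egalitarian solutions in which any two distinct members $x,y$ satisfy $\|x\dn-y\dn\|_\infty\ge\gamma$.
\end{theorem}

By Theorem \ref{thm:known}, at most one member of this set lies in the core. The rest of this section is devoted to the proof.

\subsection{Construction of the game}

Fix integers $\ell\ge2$, $r\ge1$ and $d\ge\ell$, and put $m=r(\ell+2)+1$. The player set is the disjoint union
\[
N=A\cup D\cup\{0\},\qquad A=\{1,\dots,m\},\quad |D|=d,
\]
so that $n=m+d+1\ge8$. Members of $A$ receive the premiums, members of $D$ provide the depth of the recursion, and player $0$ takes the remainder.

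We first define a perturbation, which will make the ranking of $A$ visible in the sorted payoff vector. Put $k_t=3+(r-t)(\ell+2)$ for $t=1,\dots,r$; thus $k_1=m-\ell$. For a residue $\rho_t$ modulo $m$, let
\[
\mathcal F_t=\Bigl\{X\subseteq A\Bigm| |X|=k_t,\ \sum_{i\in X}i\equiv\rho_t\pmod m\Bigr\}.
\]
These are the constant weight codes of Graham--Sloane \cite{GS}. A set of size $k_t-1$ lies in at most one member of $\mathcal F_t$, because the congruence determines the missing element.

The number of chains $A\supset X_1\supset\dots\supset X_r$ with $|X_t|=k_t$ is
\[
\frac{m!}{\ell!\,((\ell+2)!)^{r-1}\,3!}\ge\frac{m!}{((\ell+2)!)^r}.
\]
By the pigeonhole principle, we can fix $\rho_1,\dots,\rho_r$ so that at least
\begin{equation}\label{eq:chains}
\frac{m!}{(m\,(\ell+2)!)^r}
\end{equation}
of these chains satisfy $X_t\in\mathcal F_t$ for all $t$. Take a bijection $\nu\colon2^A\to\{1,\dots,2^m\}$, and define
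\[
\varepsilon(S)=\begin{cases}
-\nu(S)&(S\in\mathcal F_t\text{ for some }t),\\
2\nu(X)&(S\subset X\in\mathcal F_t\text{ and }|S|=k_t-1\text{ for some }t),\\
0&(\text{otherwise}).
\end{cases}
\]

Let $K\ge2\max\{n,\gamma\}$ be an integer, $Q=K(n!)^n$ and $M=n^{2n}$. Put $a(\emptyset)=0$ and $a(S)=Q\,(M^{|S|}+\varepsilon(S))$ for nonempty $S\subseteq A$. Since $|\varepsilon(S)|\le2^{m+1}\le M/2$, we have
\begin{equation}\label{eq:size}
\tfrac12QM^{|S|}\le a(S)\le2QM^{|S|}\qquad(S\ne\emptyset).
\end{equation}
With $B=n(a(A)+n)$, the game is given by
\begin{align*}
v(S\cup P)&=|S|\,a(S)+|P| &&(S\subseteq A,\ P\subseteq D),\\
v(T\cup\{0\})&=v(T)-2B &&(T\subsetneq A\cup D),\\
v(N)&=0.
\end{align*}

\begin{lemma}
The game $(N,v)$ is convex.
\end{lemma}

\begin{proof}
Let $w(S)=|S|a(S)\ge0$. If neither of $S,S'\subseteq A$ contains the other, then \eqref{eq:size} gives $w(S\cup S')\ge2\max\{w(S),w(S')\}$. Hence $w$ is supermodular. The function $v$ is obtained from $T\mapsto w(T\cap A)$ by adding a modular function and then raising the value at $N$ from $v(A\cup D)-2B<0$ to $0$. Both operations preserve supermodularity.
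\end{proof}

For an integer $b$, replacing $v(T)$ by $v(T)+b|T|$ preserves convexity and translates every $L(S)$ and $E(S)$ by $(b,\dots,b)$. For large $b$ the new game is nonnegative. It therefore suffices to count the solutions of $(N,v)$.

\subsection{Egalitarian solutions of subcoalitions}

In this subsection we fix $S\subseteq A$ with $k=|S|\ge2$. A \emph{pattern} is a sequence $\pi=(p_1,\dots,p_j)$ of positive integers with $0\le j<k$ and $|\pi|:=p_1+\dots+p_j\le d+1$. Put $f(\pi)=k-j+|\pi|$, which is at least $k$. We define $\mu(\pi)$ recursively by
\[
\mu(\emptyset)=a(S),\qquad
\mu(\pi,p)=\mu(\pi)\,\frac{f(\pi)-1}{f(\pi)-1+p},
\]
where $(\pi,p)$ is the pattern obtained by appending $p$ to $\pi$. Thus $\mu(\pi)$ is $a(S)$ times fewer than $n$ fractions with numerators and denominators in $\{1,\dots,n\}$. It follows that $\mu(\pi)$ is a positive multiple of $K$ and, by \eqref{eq:size}, that
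\begin{equation}\label{eq:floor}
\mu(\pi)\ge\frac{QM^k}{2n^n}>2nQM^{k-1}\ge v(S'\cup P)
\qquad(S'\subseteq A,\ |S'|<k,\ P\subseteq D).
\end{equation}

For a pattern $\pi$ of length $j$, write $c_s=p_1+\dots+p_s$ and $c_0=0$. For $0\le c\le|\pi|$, let $\pi[c]$ be the truncation of $\pi$ with sum $c$. That is, $\pi[0]=\emptyset$, and $\pi[c]=(p_1,\dots,p_{s-1},c-c_{s-1})$ if $c_{s-1}<c\le c_s$. Put
\[
\lambda_c=\mu(\pi[c]),\qquad z_s=\lambda_{c_{s-1}}+p_s\quad(1\le s\le j),\qquad z_{j+1}=\mu(\pi).
\]
The numbers $\lambda_c$ are strictly decreasing multiples of $K$. Hence
\begin{equation}\label{eq:gap}
\lambda_{c-1}\ge\lambda_c+K>\lambda_c+d+1\qquad(1\le c\le|\pi|),
\end{equation}
and so $z_1>\dots>z_j>z_{j+1}$. These numbers depend on $S$ only through $|S|$ and $a(S)$.

For $P\subseteq D$ with $|P|=|\pi|$, a \emph{$\pi$-vector} on $S\cup P$ is a vector that gives $z_1,\dots,z_j$ to $j$ distinct members of $S$, and $\mu(\pi)$ to each of the other $f(\pi)$ players. Its sum is $ka(S)+|\pi|=v(S\cup P)$. This follows by induction on $j$ from the identity
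\[
(\mu(\pi)+p)+f(\pi,p)\,\mu(\pi,p)=f(\pi)\,\mu(\pi)+p .
\]

\begin{example}
Let $k=3$ and $a=a(S)$. The patterns $\emptyset$, $(1)$, $(2)$ and $(1,1)$ give
\begin{gather*}
(a,a,a),\qquad \bigl(a+1,\tfrac{2a}3,\tfrac{2a}3,\tfrac{2a}3\bigr),\\
\bigl(a+2,\tfrac a2,\tfrac a2,\tfrac a2,\tfrac a2\bigr),\qquad
\bigl(a+1,\tfrac{2a}3+1,\tfrac{4a}9,\tfrac{4a}9,\tfrac{4a}9\bigr).
\end{gather*}
The last two vectors avoid being blocked by the second in different ways. One raises the existing premium, and the other pays a premium to a new player.
\end{example}

\begin{proposition}\label{prop:pattern}
Let $\pi$ be a pattern of length $j$, and let $P\subseteq D$.
\begin{enumerate}[(i)]
\item If $|P|<|\pi|$, then no $y\in E(S\cup P)$ satisfies $y\dn_s\ge z_s$ for all $s=1,\dots,j$.
\item Suppose that $j\ge1$, $|P|\ge|\pi|-1$ and $|P|>c_{j-1}$. Let $u\in\Z^{S\cup P}$ be unblocked and satisfy
\[
u\dn_1+\dots+u\dn_s\le z_1+\dots+z_s\qquad(s=1,\dots,j+1).
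\]
Then there are distinct $i_1,\dots,i_j\in S$ with $u_{i_s}=u\dn_s=z_s$ for $s=1,\dots,j$.
\item If $|P|=|\pi|$, then every $\pi$-vector on $S\cup P$ belongs to $E(S\cup P)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $|\pi|$. Thus we assume (iii) for all patterns of smaller sum, and in particular for $\pi[c]$ with $c<|\pi|$.

(i) Suppose that $y$ is such a vector. Let $c=|P|$, let $h$ be the length of $\pi[c]$, and let $y'$ be a $\pi[c]$-vector on $S\cup P$. Then $y'\in L(S\cup P)$ by induction. For $s\le h$ we have $(y')\dn_s\le z_s\le y\dn_s$. For $s\ge h$, the sum of the $s$ largest components is affine in $s$ for $y'$ and concave in $s$ for $y$, and the totals agree. Hence $y'\prec y$. As $y\in E(S\cup P)$, the two vectors are value-equivalent. However, the index $s$ with $c_{s-1}\le c<c_s$ satisfies
\[
(y')\dn_s=\lambda_{c_{s-1}}+c-c_{s-1}<z_s\le y\dn_s,
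\]
which is a contradiction.

(ii) Let $s\le j$, and suppose that $i_1,\dots,i_{s-1}$ have been found. Let $i$ be a richest player among the others, so that $u_i=u\dn_s\le z_s$. For $P'\subseteq P$ with $|P'|=c_{s-1}$, let $y^{P'}\in E(S\cup P')$ be the $\pi[c_{s-1}]$-vector that agrees with $u$ on $i_1,\dots,i_{s-1}$. It gives $\lambda_{c_{s-1}}$ to all other members of $S\cup P'$, and it does not block $u$. Therefore
\[
u_i=\lambda_{c_{s-1}}+p\quad\text{with}\quad 0\le p\le p_s .
\]
The hypothesis for $s+1$ and \eqref{eq:gap} now give
\begin{equation}\label{eq:others}
u_h\le z_{s+1}+p_s\le\lambda_{c_s}+d+1<\lambda_{c_s-1}
\qquad(h\notin\{i_1,\dots,i_{s-1},i\}).
\end{equation}

If $i\in P$, then we can choose $P'\not\ni i$, because $|P|>c_{s-1}$. By \eqref{eq:others}, $y^{P'}$ would then block $u$. Hence $i\in S$.

Suppose that $p<p_s$, and let $c=c_{s-1}+p$. Then $c\le|\pi|-1\le|P|$. Take $P'\subseteq P$ of size $c$ and the $\pi[c]$-vector on $S\cup P'$ that agrees with $u$ on $i_1,\dots,i_{s-1},i$. It belongs to $E(S\cup P')$ by induction. It gives $\lambda_c\ge\lambda_{c_s-1}$ to all other members, of whom there is at least one since $s<k$. By \eqref{eq:others} it blocks $u$, a contradiction. Hence $p=p_s$, and we put $i_s=i$.

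(iii) Let $y$ be a $\pi$-vector on $S\cup P$. A coalition that does not contain $S$ cannot block $y$, by \eqref{eq:easy} and \eqref{eq:floor}. A coalition $S\cup P'$ with $P'\subsetneq P$ cannot block $y$, by (i). Thus $y\in L(S\cup P)$.

Let $u\in L(S\cup P)$ satisfy $u\prec y$. The $j$ largest components of $u$ are $z_1,\dots,z_j$; this is vacuous for $j=0$ and follows from (ii) otherwise. By the $(j+1)$-th partial sum, all other components are at most $\mu(\pi)$. They are equal to $\mu(\pi)$ because the totals agree. Hence $u\dn=y\dn$, and so $y\in E(S\cup P)$.
\end{proof}

\subsection{Egalitarian solutions of the grand coalition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A \emph{plan} consists of a chain $X_1\supset\dots\supset X_r$ with $X_t\in\mathcal F_t$, together with sequences $\pi_1,\dots,\pi_r$, each having $\ell$ positive integer parts, sum $d+1$, and last part at least $2$. There are $\binom{d-1}{\ell-1}$ choices for each $\pi_t$.

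For each plan we construct a vector $x$. Extend the chain in any way to
\[
A=S_1\supset S_2\supset\dots\supset S_{3r+1},\qquad
S_{3t-1}=X_t,\quad |S_{3t}|=k_t-1,\quad |S_{3t+1}|=k_t-2 .
\]
Attach the pattern $\pi_t$ to $S_{3t-2}$, and the one-part pattern $(d+1)$ to each of $S_{3t-1}$ and $S_{3t}$. The pattern attached to $S_g$ has length $j=|S_g\setminus S_{g+1}|<|S_g|$. In \emph{stage} $g=1,\dots,3r$, the members of $S_g\setminus S_{g+1}$ receive, in any order, the numbers $z_1,\dots,z_j$ determined by $S_g$ and its pattern. The single member of $S_{3r+1}$ receives its own worth $QM$, each member of $D$ receives $1$, and $x_0=-x(A\cup D)$.

The payoff that comes immediately after stage $g$ is at most $a(S_{g+1})+d+1$. By \eqref{eq:floor}, this is at most the number $z_{j+1}$ of stage $g$. In particular, the payoffs have been listed in decreasing order. We prove the following two claims below.

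\begin{claim}\label{cl:one}
$x\in L(N)$.
\end{claim}

\begin{claim}\label{cl:two}
If $u\in L(N)$ and $u\prec x$, then $u\dn=x\dn$.
\end{claim}

The claims show that $x\in E(N)$. Now compare the vectors of two different plans, noting that each stage occupies the same positions in both sorted vectors. If the plans differ in $X_t$, then the payoffs of stage $3t-1$ differ by at least $Q\ge\gamma$. If they differ in $\pi_t$, let $s$ be the first index at which the parts differ. Then $s<\ell$, since the sums agree. The value $a(S_{3t-2})$ is the same in both plans, because $\varepsilon$ vanishes on all sets of size $k_t+\ell$. Hence the two values of $\mu(p_1,\dots,p_s)$ are distinct multiples of $K$, and the two values of $z_{s+1}$ differ by at least $K-n\ge\gamma$.

By \eqref{eq:chains}, the number of plans is at least
\begin{equation}\label{eq:count}
\frac{m!}{(m\,(\ell+2)!)^r}\binom{d-1}{\ell-1}^{r}.
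\end{equation}
Given a large $n$, choose
\[
q=\lceil\ln n\rceil,\qquad \ell=q-2,\qquad r=\lfloor(n-2-n/q)/q\rfloor,\qquad d=n-2-rq .
\]
Then $d\ge n/q\ge\ell$, and both $m$ and $r(\ell-1)$ are $n-O(n/\ln n)$. We have
\begin{gather*}
\ln m!=n\ln n-O(n),\qquad r\ln m=O(n),\qquad r\ln q!\le n\ln q,\\
\binom{d-1}{\ell-1}\ge\Bigl(\frac{d-1}{\ell-1}\Bigr)^{\ell-1}\ge\Bigl(\frac n{q^2}\Bigr)^{\ell-1}.
\end{gather*}
Thus the logarithm of \eqref{eq:count} is at least $2n\ln n-3n\ln\ln n-O(n)$, which is the required bound.

\medskip
We now prove Claim \ref{cl:one}. The payoffs on $A\cup D$ are positive and at most $a(A)+d+1$, so $x_0>-B$. For $T\subsetneq A\cup D$ we have $v(T)<B$, and hence $x(T\cup\{0\})>-B>v(T\cup\{0\})$. Therefore no proper coalition containing $0$ blocks $x$.

Let $T=S\cup P$ with $S\subseteq A$ and $P\subseteq D$. If $S\subseteq S_{3r+1}$, then $x(T)=v(T)$. Otherwise, let $g\le3r$ be the largest index with $S\subseteq S_g$, so that $S$ contains a player of stage $g$. If $S\ne S_g$, then the payoff of this player alone exceeds $v(T)$ by \eqref{eq:floor}. If $S=S_g$, then $T$ contains all players of stage $g$, and Proposition \ref{prop:pattern}(i) applies because $|P|<d+1$. In no case does $T$ block $x$.

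\medskip
We finally prove Claim \ref{cl:two}. Since $u_i\ge v(\{i\})\ge1$ on $A\cup D$ and $u(N)=0$, the smallest component of $u$ is $u_0$. We construct sets $A=S'_1\supset\dots\supset S'_{3r+1}$ with $|S'_g|=|S_g|$ and the following property: the $m-|S_g|$ largest components of $u$ agree with those of $x$ and are held by $A\setminus S'_g$.

Suppose that $S'_g$ has been constructed, where $g\le3r$. By $u\prec x$, the sorted partial sums of $u_{S'_g\cup D}$ are at most the corresponding partial sums of the payoffs of $x$ from stage $g$ onward. We show that $a(S'_g)=a(S_g)$, distinguishing three cases.
\begin{enumerate}[(1)]
\item The case $g=3t-2$. Here $\varepsilon$ vanishes on all sets of size $|S_g|$.
\item The case $g=3t-1$. Let $Y=S'_g$, and let $Y'$ be obtained from $Y$ by deleting a member with the largest payoff in $u$. By Lemma \ref{lem:average}, applied to $u_Y$ and $u_{Y'}$, the two largest components of $u_Y$ are at least $a(Y)$ and $a(Y')$, respectively. Therefore
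\begin{align*}
a(Y)&\le a(X_t)+d+1,\\
a(Y)+a(Y')&\le a(X_t)+a(S_{3t})+2(d+1).
\end{align*}
All values of $a$ are multiples of $Q>2(d+1)$. The first inequality thus gives $\varepsilon(Y)\le-\nu(X_t)$, so that $Y\in\mathcal F_t$ and $\nu(Y)\ge\nu(X_t)$. Then $\varepsilon(Y')=2\nu(Y)$, and the second inequality gives $\nu(Y)\le\nu(X_t)$. Hence $Y=X_t$.
\item The case $g=3t$. By (2), both $S'_g$ and $S_g$ are subsets of $X_t$ of size $k_t-1$, so $\varepsilon$ equals $2\nu(X_t)$ on both.
\end{enumerate}
We can now apply Proposition \ref{prop:pattern}(ii) to $u_{S'_g\cup D}$ and the pattern of stage $g$. Indeed, the pattern has sum $|D|+1$ and last part at least $2$, and the payoff of $x$ following the stage is at most $z_{j+1}$. Deleting the resulting players $i_1,\dots,i_j$ from $S'_g$ gives $S'_{g+1}$.

At the end, the $m-1$ largest components of $u$ and $x$ agree. In $u$, the member of $S'_{3r+1}$ receives at least $QM$ and each member of $D$ receives at least $1$. These are equalities, because $u\prec x$ implies $u(A\cup D)\le x(A\cup D)$. Hence $u\dn=x\dn$.
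\end{proof}

\section{Comparison with the Lorenz stable set}\label{sec:gini}

We turn to the second property, the Lorenz-domination of the core. For a nonnegative vector $x$ with $V=x(N)>0$, the \emph{Gini index} is
\begin{equation}\label{eq:gini}
G(x)=\frac1{nV}\sum_{i,j\in N}(x_i-x_j)^+=1-\frac1{nV}\sum_{i,j\in N}\min\{x_i,x_j\}.
\end{equation}
If $x\prec y$, then $G(x)\le G(y)$. With real payoffs, the egalitarian solution of a nonnegative convex game therefore has the smallest Gini index in the core.

\subsection{A highly unequal egalitarian solution}

\begin{theorem}\label{thm:example}
For $4\le s\le n$, there are nonnegative discrete convex games with $n$ players and arbitrarily large $v(N)$ that have the following two properties.
\begin{enumerate}[(a)]
\item Some egalitarian solution $x$ gives $0$ to $n-s$ players. In particular, $G(x)\ge1-s/n$.
\item Every $x^*\in\LSS(N,v)$ satisfies $G(x^*)<4/(s+1)$.
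\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=\{1,\dots,n\}$, $A=\{1,2\}$ and $D=\{3,\dots,s\}$. For an integer $K>n+1$, define
\[
v(T)=4K\,[A\subseteq T]+(2n+1)|T\cap D|+(s-3)(K-n-1)\,[T=N],
\]
where a bracket is $1$ if the condition holds and $0$ otherwise. Each term is nonnegative and supermodular. Let
\[
x_1=2K+1,\qquad x_2=\dots=x_s=K+n,\qquad x_{s+1}=\dots=x_n=0 .
\]
Then $x(N)=v(N)=(s+1)K+(s-1)n+1$. Note also that $E(A)=\{(2K,2K)\}$.

We first show that $x\in L(N)$. If $T\subsetneq N$ does not contain $A$, or contains $A$ and meets $D$, then $x(T)\ge v(T)$. Suppose that $A\subseteq T$ and $T\cap D=\emptyset$. The vector $u=(2K+1,K,\dots,K)$ on $T$ is unblocked, because $u_1>2K$ and \eqref{eq:easy} applies to every subcoalition other than $A$. If $y\in E(T)$ blocked $x$, then $y_1\ge u_1$, and Lemma \ref{lem:compare} with $t=K$ would give $y_2\le K+n-2<x_2$. This is a contradiction, so $x\in L(N)$.

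Next, consider an unblocked vector on a coalition containing $A$, whose largest component is at most $2K+1$ and whose two largest components sum to at most $3K+n+1<4K$. Since $(2K,2K)$ does not block it, it has the following property:
\begin{equation}\label{eq:top}
\text{player $1$ or $2$ receives $2K+1$, and all others receive at most $K+n$.}
\end{equation}
For $j\in D$, let $y^j=x_{A\cup\{j\}}$. This vector is unblocked and has sum $v(A\cup\{j\})$. By \eqref{eq:top}, every $u\in L(A\cup\{j\})$ with $u\prec y^j$ is value-equivalent to $y^j$. Hence $y^j\in E(A\cup\{j\})$.

Now let $u\in L(N)$ satisfy $u\prec x$. By \eqref{eq:top} and the symmetry between players $1$ and $2$, we may assume $u_{A\cup\{j\}}\le y^j$ for all $j\in D$. Equality holds because $y^j$ does not block $u$. The remaining components of $u$ are nonnegative with sum $0$, so $u=x$. Thus $x\in E(N)$, which proves (a).

For (b), let $x^*$ give $2K$ to each member of $A$ and divide the rest as equally as possible among the other players. As $K\to\infty$ with $n$ and $s$ fixed,
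\[
x^*_j/K\to\theta:=\frac{s-3}{n-2}\in(0,1)\qquad(j\notin A).
\]
Hence, for large $K$, we have $2n+1\le x^*_j<2K$ for $j\notin A$, and $x^*$ is in the core. If $x^*_i\ge x^*_j+2$, then $i\in A$ and $j\notin A$, and a transfer from $i$ to $j$ violates the core inequality for $A$. By Theorem \ref{thm:known}, $x^*$ is Lorenz stable, and every Lorenz stable element has the same Gini index. Finally,
\[
\lim_{K\to\infty}G(x^*)=\frac{2(n-2)(2-\theta)}{n(s+1)}<\frac4{s+1}.\qedhere
\]
\end{proof}

\begin{example}
Take $n=10000$ and $s=200$. The Lorenz stable elements have Gini index below $0.02$, while an egalitarian solution of the same convex game gives nothing to $98$ percent of the players.
\end{example}

\subsection{Optimality of the construction}

The next theorem bounds what a player can gain over a Lorenz stable element. The sum $\sum_i(x^*_i-x^*_j)^+$ in it is $n$ times the relative deprivation of player $j$ in the sense of Yitzhaki \cite{Yitzhaki}.

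\begin{theorem}\label{thm:quarter}
Let $(N,v)$ be a discrete convex game, $x\in E(N)$ and $x^*\in\LSS(N,v)$. For every $j\in N$ and every integer $t>x^*_j$,
\begin{equation}\label{eq:quarter}
x_j\le t+n-1+\frac14\sum_{i\in N}(x^*_i-t)^+ .
\end{equation}
In particular, $x_j\le x^*_j+\frac14\sum_{i\in N}(x^*_i-x^*_j)^++n$.
\end{theorem}

\begin{proof}
Call $T$ tight if $x^*(T)=v(T)$. By supermodularity, a union of tight sets is tight. Let $W$ be the largest tight set that does not contain $j$, possibly empty. For $i\notin W\cup\{j\}$, no tight set contains $i$ and avoids $j$, so $x^*-\chi_i+\chi_j$ is in the core. By Theorem \ref{thm:known}, $x^*_i\le x^*_j+1\le t$ for all $i\notin W$. Therefore every $T\subseteq N$ satisfies
\[
v(T)-v(T\cap W)\le v(T\cup W)-v(W)\le x^*(T\setminus W)\le t\,|T\setminus W| .
\]
With $e(T)=v(T)-t|T|$, this and the core inequality for $T$ give
\begin{equation}\label{eq:excess}
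e(T)\le e(T\cap W),\qquad e(T)\le\sum_{i\in N}(x^*_i-t)^+ .
\end{equation}

Starting from $x$, apply Lemma \ref{lem:descent} to player $j$ as long as possible. If this takes $h$ steps, we obtain $T\ni j$ and $y\in E(T)$ with
\[
|T|\le n-h,\qquad x_j-h\le y_j\le\min_iy_i+1 .
\]
If $|T|\ge2$, then $h\le n-2$. If $|T|=1$, then $h\le n-1$ and $y_j=\min_iy_i$. In both cases $\min_iy_i\ge x_j-n+1$.

Put $\lambda=\min_iy_i-t$ and $k=|T|$. If $\lambda\le0$, then \eqref{eq:quarter} holds. Otherwise, $e(T)=\sum_{i\in T}(y_i-t)>0$. By \eqref{eq:excess} the set $T\cap W$ is nonempty, and it has at most $k-1$ elements since $j\notin W$. Lemma \ref{lem:average} yields
\[
\max_iy_i-t\ge\frac{e(T\cap W)}{|T\cap W|}\ge\frac{e(T)}{k-1}.
\]
Adding the other $k-1$ components, we get $e(T)\ge e(T)/(k-1)+(k-1)\lambda$. Hence
\[
\lambda\le\frac1{k-1}\Bigl(1-\frac1{k-1}\Bigr)e(T)\le\frac14\,e(T).
\]
Together with \eqref{eq:excess}, this proves \eqref{eq:quarter}. The last assertion follows by taking $t=x^*_j+1$.
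\end{proof}

\begin{remark}\label{rem:quarter}
No constant smaller than $1/4$ is valid for all $n$, even if the additive term $n$ is replaced by an arbitrary function of $n$. To see this, take $s=4$ and $j\in D$ in the proof of Theorem \ref{thm:example}. As $K\to\infty$,
\[
\frac{x_j-x^*_j}{K}\to1-\theta,\qquad \frac1K\sum_i(x^*_i-x^*_j)^+\to4-2\theta,
\]
where $\theta=1/(n-2)$ is arbitrarily small for large $n$.
\end{remark}

We can now determine the worst case asymptotically. The assumption $v(N)\ge n^2$ below makes the additive term in Theorem \ref{thm:quarter} negligible.

\begin{theorem}\label{thm:gini}
Fix $c>0$. Consider the nonnegative discrete convex games with $n$ players and $v(N)\ge n^2$ whose Lorenz stable elements have Gini index at most $c/\sqrt n$. As $n\to\infty$, the supremum of $G(x)$ over all egalitarian solutions $x$ of these games is
\[
1-\frac{4/c+o(1)}{\sqrt n}.
\]
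\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{thm:example} with $s=\lceil4\sqrt n/c\rceil$.

For the upper bound, take such a game, $x\in E(N)$ and $x^*\in\LSS(N,v)$. Both vectors are nonnegative. Let
\[
V=v(N),\qquad t=\lceil n^{-3/4}V\rceil,\qquad \Delta=\sum_i(x^*_i-t)^+,\qquad b=t+n+\Delta/4 .
\]
At least $n-n^{3/4}$ players have $x^*_j\le t$, so \eqref{eq:gini} gives $nVG(x^*)\ge(n-n^{3/4})\Delta$. Since $V\ge n^2$, we obtain, uniformly over the games,
\[
\Delta\le(c+o(1))\frac V{\sqrt n},\qquad b\le\Bigl(\frac c4+o(1)\Bigr)\frac V{\sqrt n}.
\]
Inequality \eqref{eq:quarter}, with $\max\{t,x^*_j\}+1$ in place of $t$, gives $x_j\le b+(x^*_j-t)^+$ for every $j$. Hence the numbers $x'_j=\min\{x_j,b\}$ have sum at least $V-\Delta$, which is positive for large $n$. Using $\min\{x_i,x_j\}\ge x'_ix'_j/b$ in \eqref{eq:gini}, we conclude that
\[
1-G(x)\ge\frac{(V-\Delta)^2}{nVb}\ge\frac{4/c-o(1)}{\sqrt n}.\qedhere
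\]
\end{proof}

\section{Conclusion}

We have measured how much of the theory of Dutta--Ray survives with discrete side payment. Uniqueness is replaced by the bound $(n!)^{2+o(1)}$, and neither convexity nor the identification of value-equivalent vectors lowers the exponent $2$. In convex games, Lorenz-domination of the core is replaced by the inequality of Theorem \ref{thm:quarter}. Its constant $1/4$ is optimal, and an egalitarian solution can be almost completely unequal while the core contains an element with Gini index near zero. The $n$-th root of the maximum number of solutions lies between $\Omega(n^2/\ln^3n)$ and $O(n^2)$, and we have not determined its exact order.

\end{document}
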